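# Worst-Case Size of the *U*-statistics-based Test of Missing Completely at Random: Simplex Designs and the Constant $1-1/e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aleksić's test of Missing Completely at Random compares a statistic $A_n$, built from the covariances of $p$ complete variables with $q$ response indicators, to the $\chi^2_{pq}$ distribution. Simulations suggest that its size is robust to non-normality. We determine how far this robustness extends when cells are missing independently of one another. The worst limiting probability of $\{A_n>c\}$, over all values of the complete columns and all missingness probabilities, is found exactly for $c>16pq$, and for $c>p(q+1)$ when $p\le2$. The least favourable data contain $p+1$ outliers that form a simplex. This gives the smallest critical value that is asymptotically valid for all data, at every level $\alpha\le0.06$. At the $\chi^2$ critical value of any level $\alpha<1/2$, the worst limiting size tends to $1-1/e$ as $pq\to\infty$, even if the rows must be IID from a fixed distribution. For a fixed common missingness probability $\pi$, it tends to $\alpha$ if and only if $\pi(1-\pi)\ge1/6$. With dependent response indicators it can tend to one.

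## 1 Introduction

Many methods for incomplete data assume that values are missing completely at random (MCAR). This hypothesis says nothing about the distribution of the data, so a test of it should keep its size under as many distributions as possible. The standard test is that of Little [13], and more recent ones are given in [3, 4]. Aleksić [1] proposed a test based on covariances between complete columns and response indicators, and extended it in [2]. He derived its $\chi^2$ limit under finite fourth moments, and found by simulation that non-normality harms it much less than it harms Little's test. We ask how large the harm can be.

The closest earlier results concern quadratic forms in symmetric signs, which here corresponds to a missingness probability of $1/2$. For that case Pinelis [15], following Eaton and Efron [8], bounded the tail by $2e^3/9$ times the $\chi^2$ tail. For arbitrary missingness probabilities, the best bound we know of comes from the recent solution of the conjectures of Samuels and Feige, applied to the $q$ incomplete columns. For $q=1$ it reduces to Markov's bound $p/c$, which tends to one at the $\chi^2_p$ critical value as $p\to\infty$.

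We first recall that solution and fix the framework, in which cells are missing independently. In Section 2 we show that the resulting bound is sharp for $p\le2$ and $c>p(q+1)$. For $p\ge3$ and $c>16pq$ we find the exact, smaller value by a different argument. In Section 3 we let $pq$ grow, and extend Feige's constant asymptotically from sums to quadratic forms in Bernoulli variables. Section 4 treats a fixed missingness probability, and Section 5 evaluates the formulas in the settings of [1].

### 1.1 Sums of nonnegative random variables

The next result answers questions of Samuels [16] and Feige [9]. It is the case $\delta\ge1$ of [10, Theorem 1.1], which builds on [17]. See also [12, 14].

**Theorem 1** (Fu, Han, Wang, Yan, Zhang and Zhou). *Let $S$ be a sum of $N$ independent nonnegative random variables, each with mean at most $1$. For $\delta\ge1$,*
$$\mathbf P(S<\mathbf ES+\delta)\ge\Big(1-\frac1{N+\delta}\Big)^N.$$

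We use it in the forms
$$\mathbf P(S-\mathbf ES\ge1)\le1-1/e, \tag{1}$$
$$\mathbf P(S\ge y)\le1-(1-1/y)^N\qquad(y\ge N+1). \tag{2}$$

### 1.2 Theoretical framework

Let $X$ be the $n\times p$ matrix of complete columns, and let $R_j^{(v)}$ be the response indicator of the $v$th incomplete variable in row $j$. In terms of bias-adjusted sample covariance matrices, the statistic of [1] is
$$A_n=n\operatorname{tr}\big(S_X^{-1}S_{XR}S_R^{-1}S_{XR}^T\big).$$
We put $A_n=0$ if $S_X$ or $S_R$ is singular. For $q=1$ it coincides with Little's statistic [1], so in that case our results cover both tests.

Except in Remark 2, we assume the MCAR mechanism simulated in [1], allowing different probabilities in different columns. The variables $B_j^{(v)}=1-R_j^{(v)}$ are mutually independent, independent of the data, and Bernoulli with parameters $\pi_v\in(0,1)$. For $\boldsymbol\pi=(\pi_1,\dots,\pi_q)$ define
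$$\bar\alpha(c;\boldsymbol\pi)=\limsup_{n\to\infty}\sup_x\mathbf P(A_n>c\mid X=x),\qquad \alpha^{\rm iid}(c;\boldsymbol\pi)=\sup_F\limsup_{n\to\infty}\mathbf P_F(A_n>c).$$
In the first quantity the design $x$ is arbitrary. In the second, the rows of $X$ are IID from an arbitrary law $F$ that does not depend on $n$. We write $\bar\alpha(c)$ and $\alpha^{\rm iid}(c)$ for the suprema over $\boldsymbol\pi$. Clearly $\alpha^{\rm iid}\le\bar\alpha$. Whenever $pq$ grows below, the limit in $n$ has been taken first.

Put $s_v=\pi_v(1-\pi_v)$, and let $\xi$ be the $n\times q$ matrix with entries $(B_j^{(v)}-\pi_v)/\sqrt{s_v}$ and columns $\xi^{(v)}$. When $S_X$ is nonsingular, let $H$ be the rank $p$ orthogonal projection onto the span of the centred columns of $X$, and let
$$Q=\sum_{v=1}^q(\xi^{(v)})^TH\xi^{(v)}.$$
Then $A_n=\operatorname{tr}(C_n^{-1}\xi^TH\xi)$, where $C_n$ is the sample covariance matrix of the rows of $\xi$, with divisor $n$. Hence $A_n$ lies between $Q/\lambda_{\max}(C_n)$ and $Q/\lambda_{\min}(C_n)$. The matrix $C_n$ does not involve $X$ and tends to the identity in probability. So for $c'<c<c''$, uniformly in $x$,
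$$\mathbf P(Q\ge c''\mid X=x)-o(1)\le\mathbf P(A_n>c\mid X=x)\le\mathbf P(Q\ge c'\mid X=x)+o(1). \tag{3}$$

For upper bounds we may therefore study $Q$ with a deterministic projection $H$. We may also assume $\pi_v\le1/2$, since replacing $B^{(v)}$ by $1-B^{(v)}$ only changes the sign of $\xi^{(v)}$.

## 2 The worst-case size

We begin with two examples. We then show that the first is least favourable in the stated ranges of $c$, for $p\le2$ and then in general.

### 2.1 Two unfavourable examples

For $c\ge4p/(p+1)$, define $\pi_*\in(0,1/2]$ and $\Psi_{p,q}$ by
$$\pi_*(1-\pi_*)=\frac{p}{(p+1)c},\qquad \Psi_{p,q}(c)=1-\big((1-\pi_*)^{p+1}+\pi_*^{p+1}\big)^q. \tag{4}$$
The function $\Psi_{p,q}$ is continuous and strictly decreasing.

Let the first $p+1$ rows of $x$ be the vertices of a simplex with centroid zero, and let the other rows vanish. Then $H$ projects onto the vectors with zero sum that are supported on these $p+1$ rows. Take every $\pi_v$ equal to some $\pi<\pi_*$. If $N_v$ of these rows have variable $v$ missing, then
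$$Q=\sum_v\frac{N_v(p+1-N_v)}{(p+1)\pi(1-\pi)}.$$
This is at least $p/\{(p+1)\pi(1-\pi)\}>c$ unless every $N_v$ is $0$ or $p+1$. Using (3) and letting $\pi\uparrow\pi_*$ gives $\bar\alpha(c)\ge\Psi_{p,q}(c)$.

The second example uses slowly varying tails, for which the largest observation dominates the sum [6]. Let the entries of $X$ be independent copies of $\exp(1/U)$, with $U$ uniform on $(0,1)$. In each column, the logarithm of the ratio of the two largest entries is $1/U_{(1)}-1/U_{(2)}$. After division by $n$, this has an almost surely positive limit in distribution. So column $u$, divided by its maximum and centred, is within $o_P(1)$ of the coordinate vector of the row $j_u$ that holds the maximum.

With probability tending to one, $j_1,\dots,j_p$ are distinct. Thus $H$ is within $o_P(1)$ of the projection onto these coordinates. The difference has rank at most $2p$, so it is also small in trace norm, and
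$$Q=\sum_{u=1}^p\sum_{v=1}^q\big(\xi_{j_u}^{(v)}\big)^2+o_P(1). \tag{5}$$
If every $\pi_v=\pi<1/(c+1)$, one missing value among these $pq$ cells contributes $(1-\pi)/\pi>c$. Letting $\pi\uparrow1/(c+1)$ gives the second part of the following result.

**Theorem 2.** *For $c\ge4p/(p+1)$ we have $\bar\alpha(c)\ge\Psi_{p,q}(c)$. For every $c>0$ we have $\alpha^{\rm iid}(c)\ge1-(1+1/c)^{-pq}$.*

**Remark 1.** Truncating the second example at a level that grows fast enough with $n$ leaves its limit unchanged. Hence the $\chi^2$ limit of [1] is not uniform over distributions with finite fourth moments.

**Remark 2.** Dependent indicators can be worse. Take the second example with $p=1$ and $c>q$. Give probability $w<1/(c+1)$ to each of the $q$ patterns with exactly one missing value, and let the row be complete otherwise. Standardize the rows of indicators by their covariance matrix $wI-w^2\mathbf 1\mathbf 1^T$. Then (3) and (5) still hold, and an incomplete row of $\xi$ has squared norm $1/w-1>c$. So the limiting size is at least $qw$, which can be arbitrarily close to $q/(c+1)$. At the $\chi^2_q$ critical value of a level below $1/2$, this tends to one as $q\to\infty$.

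### 2.2 One or two complete variables

The $q$ terms of $Q/p$ are independent and nonnegative, with mean one. By (2) and (3), for every $p$,
$$\bar\alpha(c)\le1-(1-p/c)^q\qquad\text{if }c>p(q+1). \tag{6}$$
For $p\in\{1,2\}$ there is the identity $(1-\pi)^{p+1}+\pi^{p+1}=1-(p+1)\pi(1-\pi)$. It shows that (4) and (6) agree, which gives the next theorem.

**Theorem 3.** *If $p\le2$ and $c>p(q+1)$, then $\bar\alpha(c)=\Psi_{p,q}(c)=1-(1-p/c)^q$.*

### 2.3 The general case

Now let $p\ge3$ and $c\ge16pq$. We show, without using Theorem 1, that
$$\mathbf P(Q\ge c)\le\Psi_{p,q}(c) \tag{7}$$
for every $n$, every projection $H$ of rank $p$, and every $\boldsymbol\pi$. Put $t=1/c\le1/48$ and $\varepsilon=pqt\le1/16$.

For $0\le s<1/4$, let $\pi(s)<1/2$ solve $\pi(1-\pi)=s$, and put $r=\pi/(1-\pi)$ and $\ell=-\log(1-\pi)$. Then
$$\ell(s)=\sum_{j\ge1}\binom{2j}{j}\frac{s^j}{2j}=s+\tfrac32s^2+\tfrac{10}3s^3+\cdots,\qquad (1-\tfrac32\pi)\ell\le s,\qquad \ell-s\le\tfrac32\ell^2. \tag{8}$$
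The series is the logarithm of the Catalan generating function. The second relation follows by expanding in powers of $\pi$. The third follows from $s=e^{-\ell}-e^{-2\ell}$, whose second derivative in $\ell$ is at least $-3$.

Define $f_0=0$ and, for $m\ge1$,
$$f_m(s)=m\ell(s)-\mathbf 1\{m=p+1\}\log\big(1+r(s)^{p+1}\big).$$
With $s_*=pt/(p+1)$ and $\Lambda=f_{p+1}(s_*)$, we have $\Psi_{p,q}(c)=1-e^{-q\Lambda}$. The following lemma explains why $p+1$ is the worst number of outliers.

**Lemma 1.** *We have $pt+\frac98pt^2\le\Lambda\le pt/(1-2t)$. Suppose that $ms\le pt$ and, if $1\le m\le p$, that $s\le t(1-\frac32\pi(s))$. Then*
$$f_m(s)+\tfrac34(pt-ms)\le\Lambda. \tag{9}$$

*Proof.* Since $r(s_*)\le2s_*$, we have $\log(1+r(s_*)^{p+1})\le16s_*^4\le s_*^3$. So (8) gives
$$\Lambda\ge(p+1)(s_*+\tfrac32s_*^2)\ge pt+\tfrac98pt^2,\qquad \Lambda\le\frac{pt}{1-\frac32\pi_*}\le\frac{pt}{1-2t}.$$
The case $m=0$ of (9) follows.

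If $1\le m\le p$, the hypothesis and (8) give $\ell(s)\le t$. The left side of (9) equals
$$\tfrac14m\ell+\tfrac34pt+\tfrac34m(\ell-s)\le pt+\tfrac98pt^2.$$

If $m=p+1$, then on $[0,s_*]$
$$f_m'(s)=\frac{m(1-r^p)}{(1-\pi)(1-2\pi)(1+r^{p+1})}\ge\tfrac34m.$$
So the left side of (9) is largest at $s_*$, where it equals $\Lambda$.

If $m\ge p+2$, the left side is again increasing in $s$, so it is at most $m\ell(pt/m)$. Comparing the series term by term,
$$m\ell(pt/m)\le(p+1)\ell(s_*)-\frac{3p^2t^2}{2(p+1)(p+2)}\le(p+1)\ell(s_*)-s_*^2\le\Lambda.\qquad\square$$

**Large and small cells.** Write $H=UU^T$ with $U^TU=I_p$. For a cell $i=(j,v)$, let $b_i\in\mathbb R^{pq}$ be the $j$th row of $U$, multiplied by $\sqrt{t/s_v}$ and placed in the $v$th of $q$ orthogonal copies of $\mathbb R^p$. Write $B_i=B_j^{(v)}$ and $\pi_i=\pi_v$. Then
$$Z=\sum_ib_i(B_i-\pi_i)$$
satisfies $|Z|^2=Q/c$ and $\mathbf{Cov}(Z)=tI$. For real coefficients $u_i$ on the cells of column $v$,
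$$s_v\Big|\sum_iu_ib_i\Big|^2\le t\sum_iu_i^2. \tag{10}$$

Call a cell *large* if $|b_i|^2>0.4$, and *small* otherwise. Let $\mathcal L_v$ be the set of large cells in column $v$, and put
$$m_v=|\mathcal L_v|,\qquad\mu_v=\pi_v\sum_{i\in\mathcal L_v}b_i,\qquad\mu=\sum_v\mu_v.$$
Let $W$ be the contribution of the small cells to $Z$. Let $\eta=\mathbf E|W|^2=\sum_v\eta_v$, where $\eta_v$ comes from column $v$.

If $m_v\ge1$, then (10) gives $s_v<2.5t$. Hence $\pi_v<0.056$, and $r_v=s_v/(1-\pi_v)^2<1/16$. Also $0.4\sum_vm_vs_v\le\varepsilon-\eta$, and $|\mu_v|^2\le tm_vr_v$ by (10). Therefore
$$\lambda:=\sum_vm_vr_v\le2.81(\varepsilon-\eta)<0.176,\qquad|\mu|\le\sqrt{t\lambda}<0.061. \tag{11}$$
In particular, $|b_i-\mu|$ and $|b_i-\mu_v|$ exceed $0.57$ for $i\in\mathcal L_v$.

Call column $v$ *full* if $m_v=p+1$ and all its large cells are missing. Call it *quiet* if it is full or none of its large cells is missing. The event $\mathcal E$ that all columns are quiet has probability
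$$g=\exp\Big(-\sum_vf_{m_v}(s_v)\Big).$$
We bound $\mathbf P(|Z|<1)$ from below using $\mathcal E$ and the events that exactly one large cell is missing. If $g$ is smaller than for the simplex, some large cells are too short to cause a rejection alone, and they will make up the difference.

**Step 1: the probability of $\mathcal E$.** For $m_v\ge1$, put
$$\bar s_v=s_v\min\Big\{1,\frac1{m_v}\sum_{i\in\mathcal L_v}|b_i-\mu_v|^2\Big\},\qquad \Delta_v=\frac{m_v(s_v-\bar s_v)}{(1-\pi_v)^2}=r_v\Big(\sum_{i\in\mathcal L_v}\big(1-|b_i-\mu_v|^2\big)\Big)_+.$$
For $m_v=0$, put $\bar s_v=\Delta_v=0$. Then $\Delta:=\sum_v\Delta_v\le\lambda(1-0.57^2)<0.12$. Expanding the squares and using (11),
$$m_v\bar s_v\le pt-\eta_v-(1-\pi_v)(2-m_v\pi_v)|\mu_v|^2\le pt-\eta_v-\tfrac32|\mu_v|^2. \tag{12}$$
Thus $\zeta:=\eta+\frac32|\mu|^2\le\varepsilon$.

For $m_v\ge1$, applying (10) to $b_i-\mu_v$ gives
$$\bar s_v\le t(1-2\pi_v+m_v\pi_v^2)\le t(1-\tfrac32\pi_v)\le t\big(1-\tfrac32\pi(\bar s_v)\big).$$
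So Lemma 1 applies to $(m_v,\bar s_v)$. Since $\ell$ is convex and $r$ is increasing,
$$f_{m_v}(s_v)-f_{m_v}(\bar s_v)\le m_v(s_v-\bar s_v)\ell'(s_v)=\frac{1-\pi_v}{1-2\pi_v}\Delta_v\le1.07\Delta_v.$$
Combining this with (9) and (12), and summing over all columns,
$$g\ge\exp(-q\Lambda+0.75\zeta-1.07\Delta). \tag{13}$$

**Step 2: rejection on $\mathcal E$.** The vector $W$ is a sum of independent centred vectors of squared norm at most $0.4$, and $\mathbf{Cov}(W)\preceq tI$. Hence
$$\mathbf E|W|^4\le(0.4+\eta+2t)\eta,\qquad 4\big|\mathbf E\,|W|^2\langle W,\mu\rangle\big|\le4\sqrt{0.4}\,|\mu|\eta\le\tfrac12|\mu|^2+3.2\eta^2.$$
It follows that
$$\mathbf P(|W-\mu|\ge1)\le\mathbf E|W-\mu|^4\le(0.4+2t+4.2\eta)\eta+\big(\tfrac12+4t+2\eta+|\mu|^2\big)|\mu|^2.$$
This covers the part of $\mathcal E$ on which no column is full.

Given $\mathcal E$, column $v$ is full with some probability $\rho_v\le r_v^4$, and $\rho_v=0$ unless $m_v=p+1$. So $\rho=\sum_v\rho_v\le\lambda/16^3<10^{-4}$. The large cells of a full column contribute $\mu_v/r_v$ to $Z$ in place of $-\mu_v$. By Markov's inequality, the conditional probability that some column is full and $|Z|\ge1$ is at most
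$$\rho(\eta+|\mu|^2)+\sum_v\rho_v|\mu_v|^2/r_v^2\le10^{-4}(\eta+|\mu|^2)+|\mu|^2/256.$$
Adding the two parts,
$$\mathbf P(|Z|\ge1\mid\mathcal E)\le(0.442+4.2\eta)\eta+0.72|\mu|^2. \tag{14}$$

**Step 3: one missing large cell.** Let $y$ be a vector with $|y|=1-\delta$, where $0\le\delta\le0.43$. Every point outside the open unit ball is at distance at least $4/5$ from $y/(5|y|)$. Markov's inequality for the squared distance to that point gives
$$\mathbf P(|y+W|<1)\ge1-(1-\tfrac54\delta)^2-\tfrac{25}{16}\eta\ge1.16(1-|y|^2)-\tfrac{25}{16}\eta.$$

For $i\in\mathcal L_v$, let $\mathcal E_i$ be the event that $i$ is the only missing large cell. These events are disjoint from each other and from $\mathcal E$, and $\mathbf P(\mathcal E_i)\ge(1-\rho)gr_v$. On $\mathcal E_i$ we have $Z=b_i-\mu+W$, so
$$\mathbf P(\mathcal E_i,\,|Z|<1)\ge gr_v\Big(1.15\big(1-|b_i-\mu|^2\big)-\tfrac{25}{16}\eta\Big).$$
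This also holds, trivially, when $|b_i-\mu|>1$. By orthogonality of the columns, $|b_i-\mu|^2\le|b_i-\mu_v|^2+|\mu|^2$. Keeping only the columns with $\Delta_v>0$, we obtain
$$\sum_i\mathbf P(\mathcal E_i,\,|Z|<1)\ge g\Big(1.15\Delta-\lambda\big(1.15|\mu|^2+\tfrac{25}{16}\eta\big)\Big). \tag{15}$$

**Step 4: combining the bounds.** By (11),
$$0.442+4.2\eta+\tfrac{25}{16}\lambda\le0.442+4.4\varepsilon<0.72,\qquad0.72+1.15\lambda<\tfrac32\cdot0.72.$$
So (14) and (15) give $\mathbf P(|Z|<1)\ge g(1+1.15\Delta-0.72\zeta)$.

Put $u=1.07\Delta-0.75\zeta<0.13$. Then $e^u\le1+u+0.53u^2$ and $u^2\le(1.07\Delta)^2+(0.75\zeta)^2$. Since $\Delta<0.12$ and $\zeta\le1/16$,
$$e^u\le1+1.143\Delta-0.731\zeta\le1+1.15\Delta-0.72\zeta.$$
By (13), $\mathbf P(|Z|<1)\ge ge^u\ge e^{-q\Lambda}$, which is (7). Together with (3) and Theorems 2 and 3, this proves our main exact result.

**Theorem 4.** *For all $p,q\ge1$ and $c>16pq$,*
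$$\bar\alpha(c)=1-\big((1-\pi_*)^{p+1}+\pi_*^{p+1}\big)^q,\qquad\text{where }\ \pi_*(1-\pi_*)=\frac p{(p+1)c}.$$

This range contains the critical values needed for validity at the 5% level. Let $\alpha\le0.06$, so that $a=-\log(1-\alpha)<1/16$. For $c>16pq$,
$$\frac{pq}c\le-\log\big(1-\Psi_{p,q}(c)\big)\le\frac{pq}{c-2},$$
by Lemma 1 for $p\ge3$ and directly for $p\le2$. So the root of $\Psi_{p,q}(c)=\alpha$ lies in $[pq/a,\,pq/a+2]$, where Theorem 4 applies. For IID rows we use Theorem 2 and $\log(1+1/c)\ge1/(c+\frac12)$. We arrive at the following.

**Corollary 1.** *Let $0<\alpha\le0.06$ and $a=-\log(1-\alpha)$. The smallest $c$ with $\bar\alpha(c)\le\alpha$ is the root of $\Psi_{p,q}(c)=\alpha$, and it lies in $[pq/a,\,pq/a+2]$. Every $c$ with $\alpha^{\rm iid}(c)\le\alpha$ satisfies $c\ge pq/a-\frac12$.*

## 3 Many variables

Write $k=pq$, and let $c_{k,\alpha}$ be the upper $\alpha$ quantile of $\chi^2_k$. It equals $k+z_\alpha\sqrt{2k}+o(\sqrt k)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$, so it lies outside the range of Theorem 4 for large $k$.

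Regard $\xi$ as a vector indexed by cells, and write $s_i=\pi_i(1-\pi_i)$. Then $Q=\xi^TM\xi$, where $M=I_q\otimes H$ is a projection of rank $k$. Put $h_i=M_{ii}$ and $\gamma_i=(1-2\pi_i)/\sqrt{s_i}$. Since $\xi_i^2=1+\gamma_i\xi_i$, we have $Q-k=D+G$, where
$$D=\sum_iw_i(B_i-\pi_i),\qquad w_i=\frac{h_i(1-2\pi_i)}{s_i},\qquad G=\sum_{i\ne j}M_{ij}\xi_i\xi_j.$$
Here $0\le\pi_iw_i\le h_i\le1$, so Theorem 1 applies to $D$. The term $G$ is uncorrelated with $D$, and $\mathbf EG^2\le2k$. However, it is not independent of $D$, and it can have the same order as the margin $c_{k,\alpha}-k$.

### 3.1 A central limit theorem

Normal limits for quadratic forms are classical [7]. We need a version that keeps the diagonal and allows growing fourth moments.

**Lemma 2.** *For each $k$, let $M$ be symmetric with $0\preceq M\preceq I$, $\operatorname{tr}M\le k$ and $h_i\gamma_i^2\le k^{1/4}$ for all $i$. If $\mathbf{Var}(\xi^TM\xi)/k\to\sigma^2<\infty$, then $(\xi^TM\xi-\operatorname{tr}M)/\sqrt k\overset{D}{\to}\mathcal N(0,\sigma^2)$.*

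*Proof.* We use $\sum_jM_{ij}^2\le h_i$ and $M_{ij}^2\le h_ih_j$. Given an ordering of the indices, let $L_{ij}=2M_{ij}$ if $j$ precedes $i$, and $L_{ij}=0$ otherwise. Put $\Gamma=L^TL$, and let $N$ be $M$ with its diagonal removed. Then
$$\|\Gamma\|_F^2=16\sum_{i,i',j,j'}N_{ij}N_{ij'}N_{i'j}N_{i'j'}\,\mathbf 1\{j,j'\text{ both precede }i\text{ and }i'\}.$$
The terms with $i=i'$ or $j=j'$ are nonnegative, and add up to at most $2k$ even without the indicator. The other nonzero terms have four distinct indices, so under a uniformly random ordering their indicator has mean $1/6$. Since $\|N\|_{\rm op}\le1$, we have $\operatorname{tr}N^4\le k$. Hence some ordering has $\|\Gamma\|_F^2\le16(k/6+2k)$. Fix it.

The centred form is the martingale $\sum_i\xi_iV_i$, where $V=a+L\xi$ and $a_i=h_i\gamma_i$. With $\kappa=2k^{1/4}$ we have
$$h_i\mathbf E\xi_i^4\le\kappa,\qquad a_i^2\le\kappa h_i,\qquad\mathbf E(L\xi)_i^4\le16(3+\kappa)h_i^2.$$
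Therefore $\sum_i\mathbf E(\xi_iV_i)^4=O(\kappa^3k)=o(k^2)$.

The sum of conditional variances is $|V|^2=|a|^2+2a^TL\xi+\xi^T\Gamma\xi$, and
$$\mathbf{Var}(a^TL\xi)\le\|\Gamma\|_F\,\kappa k=o(k^2),\qquad\mathbf{Var}(\xi^T\Gamma\xi)\le2\|\Gamma\|_F^2+16|a|^2=o(k^2).$$
So $|V|^2/k\to\sigma^2$ in probability, and the martingale central limit theorem [11, Corollary 3.1] applies. $\square$

### 3.2 Feige's constant for quadratic forms

**Lemma 3.** *For every $z>0$,*
$$\limsup_{k\to\infty}\ \sup\mathbf P\big(\xi^TM\xi\ge k+z\sqrt k\big)\le1-1/e,$$
*where the supremum is over all orthogonal projections $M$ of rank $k$ and all vectors $\xi$ of independent standardized Bernoulli variables.*

*Proof.* Take any sequence of such forms, with all $\pi_i\le1/2$. Put $\omega_i=w_i/\sqrt k$ and
$$K=\sum_i\pi_i\min(\omega_i,\omega_i^2).$$
After passing to a subsequence, either $K\to\infty$ or $K$ is bounded.

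*Case 1: $K\to\infty$.* We lower the mean of $D$ by much more than $\sqrt k$ while hardly changing the distribution. Under $\mathbf P'$, let the $B_i$ be independent with parameters
$$\pi_i'=\pi_i\big(1-K^{-2/3}\min(1,\omega_i)\big).$$
The Kullback–Leibler divergence of $\mathbf P'$ from $\mathbf P$ is at most $\sum_i(\pi_i-\pi_i')^2/s_i\le2K^{-1/3}$. So their total variation distance tends to zero.

On the other hand, $\mathbf E'D=-K^{1/3}\sqrt k$. Applying (1) under $\mathbf P'$, and Chebyshev's inequality to $G$,
$$\mathbf P(D+G\ge0)\le\mathbf P'\big(D\ge1-K^{1/3}\sqrt k\big)+\mathbf P\big(G>K^{1/3}\sqrt k-1\big)+o(1)\le1-1/e+o(1).$$

*Case 2: $K$ is bounded.* Let $J=\{i:w_i>k^{1/4}\}$, so that $\sum_{i\in J}\pi_iw_i\le Kk^{3/4}$. For $i\in J$ we have $\pi_i<k^{-1/4}$, and hence $h_i\le2\pi_iw_i$ for large $k$. The terms of $G$ with an index in $J$ therefore have total variance at most $4\sum_{i\in J}h_i=o(k)$. It follows that
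$$Q-k=D_J+Q'+o_P(\sqrt k).$$
Here $D_J$ is the part of $D$ indexed by $J$, and $Q'$ is the centred quadratic form of the principal submatrix on the complement of $J$. These two variables are independent.

For $i\notin J$ we have $h_i\gamma_i^2\le w_i\le k^{1/4}$ and $h_i^2\gamma_i^2\le k\pi_i\omega_i^2$, so $\mathbf{Var}(Q')\le(K+2)k$. By Lemma 2, $Q'/\sqrt k\overset{D}{\to}\mathcal N(0,\sigma^2)$ along a further subsequence, for some $\sigma\ge0$.

Choose an integer $m\ge k(1+\sigma^2)$. Let $T$ be $\sigma\sqrt{k/m}$ times a sum of $m$ independent random signs, independent of everything else. Then $T/\sqrt k$ has the same limit as $Q'/\sqrt k$, so their Lévy distance tends to zero. Conditioning on $D_J$ gives
$$\mathbf P(Q\ge k+z\sqrt k)\le\mathbf P\big(D_J+T\ge z\sqrt k/3\big)+o(1).$$
Adding one to each sign shows that $D_J+T$ is a centred sum of independent nonnegative variables with means at most one. Now (1) completes the proof. $\square$

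Larger thresholds are easier. Consider any sequence with $k\to\infty$, $c\ge k+z\sqrt k$ and $k/c\to\theta\in[0,1]$. Theorem 2 gives $\liminf\alpha^{\rm iid}(c)\ge1-e^{-\theta}$. By (3), it remains to bound $\mathbf P(Q\ge c-1)$ from above. If $\theta=1$, Lemma 3 does this.

If $\theta<1$, fix $\theta'\in(\theta,1)$. Since $\mathbf EG^2\le2k$,
$$\mathbf P(Q\ge c-1)\le\mathbf P\Big(\sum_ih_i\xi_i^2\ge k/\theta'\Big)+o(1).$$
Fix an integer $m$ with $m/\theta'>m+1$. Assign the cells in turn to whichever of $m$ groups has the smallest current sum of $h_i$. Each group then has $\sum h_i\le k/m+1$. Applying (2) to the group totals bounds the upper limit by $1-(1-\theta'/m)^m$. Letting $m\to\infty$ and $\theta'\downarrow\theta$ yields $1-e^{-\theta}$. Every sequence has a subsequence on which $k/c$ converges, so we obtain the following.

**Theorem 5.** *Fix $z>0$. As $k=pq\to\infty$, uniformly in $c\ge k+z\sqrt k$,*
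$$\bar\alpha(c)=1-e^{-k/c}+o(1),\qquad\alpha^{\rm iid}(c)=1-e^{-k/c}+o(1).$$
*In particular, for every $0<\alpha<1/2$, both $\bar\alpha(c_{k,\alpha})$ and $\alpha^{\rm iid}(c_{k,\alpha})$ tend to $1-1/e$.*

## 4 A note on the special case of a fixed missingness probability

Let every $\pi_v$ equal a fixed $\pi\in(0,1)$, let $0<\alpha<1/2$, and put $\gamma^2=1/\{\pi(1-\pi)\}-4$. Then
$$\mathbf{Var}(Q)=2k+(\gamma^2-2)\sum_ih_i^2\le k\max(2,\gamma^2).$$
For large $k$, the conditions on $M$ in Lemma 2 hold for the whole form. So every subsequential limit of $(Q-k)/\sqrt k$ is centred normal with variance at most $\max(2,\gamma^2)$. By (3), this bounds the size from above.

Normal data have limiting size $\alpha$ by [1], which corresponds to variance $2$. Example (5) gives a sum of $k$ IID terms with variance $\gamma^2$. The bound is therefore attained in the limit.

**Theorem 6.** *For a fixed common missingness probability $\pi$ and $0<\alpha<1/2$, both $\bar\alpha(c_{k,\alpha};\boldsymbol\pi)$ and $\alpha^{\rm iid}(c_{k,\alpha};\boldsymbol\pi)$ converge, as $k=pq\to\infty$, to*
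$$1-\Phi\bigg(\frac{z_\alpha}{\sqrt{\max(1,\gamma^2/2)}}\bigg).$$
*This equals $\alpha$ if and only if $\pi(1-\pi)\ge1/6$.*

At the boundary $\pi(1-\pi)=1/6$, the indicator has zero excess kurtosis. The role of such a condition in the robustness of regression tests goes back to Box and Watson [5].

## 5 Numerical illustration

The table evaluates our formulas at $\alpha=0.05$, for bivariate data and for the three cases studied in [1]. No simulation is involved.

| $(p,q)$ | $c=c_{pq,\alpha}$ | $\bar\alpha(c)$ | Lower bound on $\alpha^{\rm iid}(c)$ | Smallest critical value valid for all designs |
|---|---|---|---|---|
| $(1,1)$ | 3.84 | 0.260 | 0.206 | 20.0 |
| $(1,2)$ | 5.99 | 0.306 | 0.265 | 39.5 |
| $(2,3)$ | 12.59 | 0.405 | 0.367 | 118.0 |
| $(3,2)$ | 12.59 | between 0.408 and 0.420 | 0.367 | 118.1 |

The interval in the last row comes from Theorem 2 and (6). For $\pi=0.03$, $0.12$ and $0.24$, the limit in Theorem 6 is about $0.34$, $0.16$ and $0.05$, respectively. This agrees in direction with [1], where the empirical size of the test was inflated for non-normal data at small missingness probabilities.

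## 6 Concluding remarks

When cells are missing independently, the $\chi^2$ calibration of $A_n$ has a limited robustness that needs no assumption on the data. Its worst limiting size tends to $1-1/e$ as the number of variables grows, and a fixed heavy-tailed distribution shows that this constant cannot be lowered. A constant critical value valid at the 5% level for all distributions must be about $19.5\,pq$. In practice it is better to calibrate $A_n$ by permuting the rows of response indicators, which is valid in finite samples.

For fixed $p\ge3$ and $c\le16pq$, a range that includes the usual $\chi^2$ critical values, we have bounds but no exact formula. Whether the simplex remains least favourable at those critical values is left open.

## References

1. D. Aleksić. A novel test of missing completely at random: *U*-statistics-based approach. arXiv:2310.19189, 2023.
2. D. Aleksić. Testing MCAR via covariances: extending the U-statistic framework to partially observed variables. arXiv:2501.05596, 2025.
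3. T. B. Berrett and R. J. Samworth. Optimal nonparametric testing of Missing Completely At Random and its connections to compatibility. *Ann. Statist.* 51, 2023.
4. A. Bordino and T. B. Berrett. Tests of Missing Completely At Random based on sample covariance matrices. arXiv:2401.05256, 2024.
5. G. E. P. Box and G. S. Watson. Robustness to non-normality of regression tests. *Biometrika* 49, 1962.
6. D. A. Darling. The influence of the maximum term in the addition of independent random variables. *Trans. Amer. Math. Soc.* 73, 1952.
7. P. de Jong. A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75, 1987.
8. M. L. Eaton and B. Efron. Hotelling's $T^2$ test under symmetry conditions. *J. Amer. Statist. Assoc.* 65, 1970.
9. U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35, 2006.
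10. W. Fu, Y. Han, G. Wang, J. Yan, P. Zhang and Z. Zhou. Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980, 2026.
11. P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.
12. Z. Ling. On Samuels' conjecture. arXiv:2608.18392, 2026.
13. R. J. A. Little. A test of missing completely at random for multivariate data with missing values. *J. Amer. Statist. Assoc.* 83, 1988.
14. Z. Nie and J. Wei. On Feige's conjecture. arXiv:2607.24528, 2026.
15. I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* 22, 1994.
16. S. M. Samuels. On a Chebyshev-type inequality for sums of independent random variables. *Ann. Math. Statist.* 37, 1966.
17. N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415, 2026.
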